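\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\ve{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\cH{\mathcal{H}}
\newcommand\cA{\mathcal{A}}
\newcommand\bW{\mathbf{W}}
\newcommand\Vs{V_{\mathrm{step}}}
\newcommand\jb[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Theorem}{THEOREM}[section]
\newtheorem{Lemma}[Theorem]{LEMMA}
\newtheorem{Corollary}[Theorem]{COROLLARY}
\newtheorem{Remark}[Theorem]{REMARK}

\title{An Elementary Proof of the Viscosity Characterisation in Continuous-Time Mean-Variance Control\footnote{{\bf ams classification:} 93E20, 49L25, 60H10.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aivaliotis and Veretennikov associate a family of terminal-reward control problems with a mean-variance functional that has an integral and a terminal part. They show that each value function in the family is the unique continuous, polynomially growing viscosity solution of a degenerate HJB equation. We give a short self-contained proof under the same assumptions: a compact control set, Lipschitz coefficients and running reward, and a continuous terminal reward of polynomial growth. The proof mollifies one backward recursion. It needs no dynamic programming principle, measurable selection theorem, doubling of variables or Crandall--Ishii lemma. We also recover the near-optimality of strategies taken from the regularised problem.
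\end{abstract}

{\bf keywords:} mean-variance, stochastic control, Hamilton--Jacobi--Bellman, viscosity solutions, shaking the coefficients.

\section{Introduction}

The mean-variance criterion of Markowitz \cite{Mar} is not the expectation of a reward, so Bellman's method does not apply to it directly. Li and Ng \cite{LN} and Zhou and Li \cite{ZL} dealt with this through auxiliary linear-quadratic problems. For nonlinear models, Aivaliotis and Veretennikov \cite{AV10} and Aivaliotis and Palczewski \cite{AP} split the problem into an ordinary control problem and an optimisation over one real parameter. The paper \cite{AV} does this for integral and terminal rewards together.

The model of \cite{AV} is the equation in $\R^d$
\begin{equation}\label{sde}
dX_s=b(\alpha_s,s,X_s)\,ds+\sigma(\alpha_s,s,X_s)\,dW_s,\quad t\le s\le T,\qquad X_t=x.
\end{equation}
Here $(W_s)_{s\ge0}$ is a $d$-dimensional Wiener process with respect to a filtration $(\mathcal F_s)$. A strategy $\alpha\in\cA$ is any progressively measurable process with values in a compact set $A\subset\R^\ell$. Given $\theta\in\R$, one maximises
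\[
ER-\theta\Var R,\qquad R=\int_t^Tf(\alpha_s,s,X_s)\,ds+\Phi(X_T).
\]
The central result, \cite[Theorems 2.2 and 2.4]{AV}, identifies the value of the auxiliary control problem with the unique viscosity solution of its HJB equation.

The proof in \cite{AV} quotes two general theorems, \cite[Theorems 4.3.1 and 4.4.5]{Pham}. The first rests on the continuous-time dynamic programming principle. The second is a comparison theorem, which rests on the Crandall--Ishii lemma and hence on the theorems of Alexandrov and Jensen on semiconvex functions \cite{CIL}. The quadratic form of the criterion gives no shortcut, since $\theta=0$ is already the general finite-horizon problem.

There are ways around parts of this theory. Bayraktar and S\^irbu \cite{BS} avoid the dynamic programming principle, but take comparison as an input. \'Swi\k{e}ch \cite{Sw} obtains a verification argument by regularising both the viscosity semisolutions and the state equation. Lions \cite{Lions} proved uniqueness before the Crandall--Ishii lemma existed, by comparing a solution directly with the value function, on the basis of dynamic programming. Recent proofs of this kind in more general settings are those of Cosso et al.\ \cite{CGKPR} and Qiu \cite{Qiu}. Qiu's proof covers random coefficients. It uses shaken value functions, together with the dynamic programming principle and measurable selection.

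In this paper both general theorems are replaced by one elementary lemma, which approximates the value function $V$ from above by smooth supersolutions. Four short steps then finish the proof. As a limit of supersolutions, $V$ is a supersolution. The approximations serve as test functions, so $V$ lies above every subsolution. That same statement, applied with a single control, shows that $V$ lies below every supersolution. Finally, the least supersolution is a solution.

The individual devices are known. The construction in the lemma is Krylov's shaking of the coefficients \cite{K99,K00}. Shaking and mollifying a discrete recursion is done in \cite{K99} and \cite[Section 3.2]{JPR}, to obtain error bounds for bounded coefficients. The description of $V$ as an infimum of smooth supersolutions is due to Fleming and Vermes \cite{FV}. The reduction to constant controls goes back to \cite{Lions}, and the last step is the local modification from Ishii's version of Perron's method \cite{Ishii}. Our contribution is to arrange these devices so that nothing about $V$, not even its measurability, has to be known in advance, and no viscosity solution is ever regularised.

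\section{Mean-Variance Control}

As in \cite{AV}, the accumulated reward is made a state variable. For $\ve\ge0$ let
\[
dY^\ve_s=f(\alpha_s,s,X_s)\,ds+\ve\,d\tilde W_s,\qquad Y^\ve_t=y.
\]
The original problem is $\ve=0$, $y=0$. In the regularised problem, $\ve>0$, the process $\tilde W$ is scalar and $(W,\tilde W)$ is an $(\mathcal F_s)$-Wiener process. Put $g(x,y)=y+\Phi(x)$, $R^\ve=g(X_T,Y_T^\ve)$ and
\[
v^{\ve,\alpha}(t,x,y)=ER^\ve-\theta\Var R^\ve,\qquad v^\ve=\sup_{\alpha\in\cA}v^{\ve,\alpha}.
\]
The auxiliary problem with parameter $\psi\in\R$ is
\[
V^\ve(t,x,y,\psi)=\sup_{\alpha\in\cA}E^\alpha_{t,x,y}G_\psi(X_T,Y^\ve_T),\qquad G_\psi=(1-2\theta\psi)g-\theta g^2.
\]
Expanding the square shows that
\[
E^\alpha_{t,x,y}G_\psi(X_T,Y^\ve_T)-\theta\psi^2=v^{\ve,\alpha}(t,x,y)-\theta(\psi+ER^\ve)^2.
\]
Hence
\begin{equation}\label{static}
v^\ve(t,x,y)=\sup_{\psi\in\R}\{V^\ve(t,x,y,\psi)-\theta\psi^2\}\qquad\text{if }\theta\ge0.
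\end{equation}
The sign condition is needed in \eqref{static}, whose right side is $+\infty$ for $\theta<0$. The theorem below holds for every $\theta$.

\subsection{Viscosity solutions}

The following assumptions of \cite{AV} are in force throughout.
\begin{enumerate}
\item[{\bf (A$_V$)}]
\begin{itemize}
\item $b,\sigma,f$ are continuous in $a$, and Lipschitz in $(t,x)$ uniformly in $a$.
\item $|b|+|\sigma|+|f|\le K(1+|x|)$.
\item $\Phi$ is continuous and has polynomial growth.
\end{itemize}
\end{enumerate}

\begin{Theorem}\label{main}
Assume (A$_V$), and let $\theta,\psi\in\R$ and $\ve\ge0$. Then $V^\ve(\cdot,\psi)$ is the unique continuous, polynomially growing viscosity solution of
\[
\begin{cases}
V_t+\sup\limits_{a\in A}\Big\{b(a,t,x)\cdot V_x+\frac12\tr\big(\sigma\sigma^T(a,t,x)V_{xx}\big)+f(a,t,x)V_y\Big\}+\frac{\ve^2}2V_{yy}=0,\\[4pt]
V(T,x,y)=G_\psi(x,y).
\end{cases}
\]
\end{Theorem}

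We first shorten the notation. Write $n=d+1$, $z=(x,y)$, $p=(t,z)$, $Q=[0,T]\times\R^n$ and $\jb z=(1+|z|^2)^{1/2}$. Let $\bW=W$ if $\ve=0$, and $\bW=(W,\tilde W)$ otherwise. With $Z=(X,Y^\ve)$ and $G=G_\psi$, the problem has the form
\[
dZ_s=B(\alpha_s,s,Z_s)\,ds+\Sigma(\alpha_s,s,Z_s)\,d\bW_s,\qquad V(p)=\sup_{\alpha\in\cA}E_p^\alpha G(Z_T).
\]
We prove the theorem for all data $(A,T,B,\Sigma,G)$ with the following properties. The set $A$ is compact. The coefficients $B,\Sigma$ are continuous, Lipschitz in $p$ uniformly in $a$, and bounded by $C\jb z$. The function $G$ is continuous and has polynomial growth. We extend $B,\Sigma$ to all $t\in\R$, keeping them constant in $t$ for $t\le0$ and for $t\ge T$.

For $c=(a,q)\in A\times\R^{1+n}$, let $L^c$ be the generator with coefficients frozen at $c$:
\[
L^c\chi=\chi_t+B(c)\cdot\chi_z+\tfrac12\tr\big(\Sigma\Sigma^T(c)\chi_{zz}\big),\qquad
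\cH\chi(p)=\sup_{a\in A}L^{(a,p)}\chi(p).
\]
The equation is $\cH V=0$, $V(T,\cdot)=G$. A \emph{subsolution} is a continuous, polynomially growing function $u$ on $Q$ such that $u(T,\cdot)\le G$, and $\cH\chi(p)\ge0$ whenever $\chi\in C^{1,2}$ and $u-\chi$ has a local maximum in $Q$ at a point $p$ with $t<T$. For a \emph{supersolution}, use local minima and reverse both inequalities. A \emph{viscosity solution} is a function that is both. By calculus, for $\phi,\chi\in C^{1,2}$,
\begin{equation}\label{calc}
\cH\chi(p)\le\cH\phi(p)\quad\text{if $\phi-\chi$ has a local minimum in $Q$ at $p$, with $t<T$.}
\end{equation}

From stochastic analysis we use It\^o's formula, strong existence and uniqueness for Lipschitz equations, the Markov property of the solution for a \emph{constant} control, and the usual moment bounds. The latter are as follows. Suppose that an It\^o process $\xi$ starts at $z$, and that its drift and diffusion coefficients at time $s$ are bounded by $C\sup_{r\le s}\jb{\xi_r}$. Then on bounded time intervals, by the Burkholder--Davis--Gundy and Gronwall inequalities,
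\begin{equation}\label{mom}
E\jb{\xi_s}^j\le C_j\jb z^j,\qquad E|\xi_s-\xi_r|^j\le C_j|s-r|^{j/2}\jb z^j\qquad(j\ge1).
\end{equation}

\subsection{Smooth supersolutions}

A \emph{step strategy} from time $t$ is a strategy that takes countably many values, is constant on the intervals of a deterministic finite partition of $[t,T]$, and is adapted to the increments of $\bW$ after $t$. Let $\Vs\le V$ be the supremum over step strategies.

Fix any $m\ge1$ with $|G|\le C\jb z^m$. Then $|V|,|\Vs|\le C\jb z^m$ by \eqref{mom}. Since $B$ and $\Sigma$ grow linearly, we can fix $\lambda>0$ so large that
\[
\Lambda(t,z)=e^{\lambda(T-t)}\jb z^{m+3}\qquad\text{satisfies}\qquad\cH\Lambda\le-\Lambda.
\]

\begin{Lemma}\label{key}
For every $\kappa>0$ there is a smooth function $\phi$ on $Q$ with
\[
\cH\phi\le0,\qquad V+\kappa\Lambda\le\phi\le\Vs+3\kappa\Lambda.
\]
\end{Lemma}

\begin{proof}
Let $0<\delta<1$ and $h=\delta^8$. The constants $C$ below depend neither on $\delta$ nor on the points considered.

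\medskip\noindent\emph{(a) A recursion.}
Enumerate a countable dense subset $D$ of $A\times\R^{1+n}$, and put
\[
D(p)=\{(a,q)\in D:|q-p|<2\delta\},\qquad\Delta^c_s=\big(s,\;B(c)s+\Sigma(c)\bW_s\big).
\]
For $c\in D(p)$ we have $|B(c)|+|\Sigma(c)|\le C\jb z$. Define
\begin{equation}\label{rec}
U(p)=G(z)\quad(t\ge T),\qquad U(p)=\sup_{c\in D(p)}EU(p+\Delta^c_h)\quad(t<T).
\end{equation}
This is an Euler scheme in which the controller may read the coefficients at a nearby point. The supremum is countable, so by induction on $k$ the function $U$ is well defined, Borel and of polynomial growth on each set $\{t\ge T-kh\}$.

\medskip\noindent\emph{(b) A step strategy earns approximately $U$.}
Let $p=(t,z)\in Q$ and $p'=(t',z')$, with $t'\le t$ and $|p'-p|<\delta$. We claim that some step strategy $\alpha$ satisfies
\begin{equation}\label{close}
|U(p')-E^\alpha_pG(Z_T)|\le\omega(\delta)\Lambda(p),
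\end{equation}
where $\omega$ does not depend on $p,p'$, and $\omega(\delta)\to0$ as $\delta\to0$.

Let $N\ge0$ be the least integer with $t'+Nh\ge T$, and put $t_k=t+kh$. Then $T\le t_N\le T+2\delta$. Starting from $Z'_t=z'$, we define $Z'$ and $\alpha$ successively for $k=0,\dots,N-1$. Put $P_k=(t'+kh,Z'_{t_k})$. Let $c_k=(a_k,q_k)$ be the first element of $D(P_k)$ that comes within $h^2$ of the supremum in \eqref{rec} at $P_k$. This is a Borel function of $P_k$. Set $\alpha_s=a_k$ on $[t_k,t_{k+1})$, and
\[
Z'_s=Z'_{t_k}+B(c_k)(s-t_k)+\Sigma(c_k)(\bW_s-\bW_{t_k}),\qquad t_k\le s\le t_{k+1}.
\]
Independence of increments gives $|EU(P_{k+1})-EU(P_k)|\le h^2$. Summing over $k$,
\begin{equation}\label{tele}
|U(p')-EG(Z'_{t_N})|\le Nh^2\le Ch.
\end{equation}

Let $Z$ be the controlled process started from $p$ with this $\alpha$. The bounds \eqref{mom} apply to both $Z$ and $Z'$. For $s\in[t_k,t_{k+1})$ with $s\le T$,
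\[
|q_k-(s,Z_s)|\le4\delta+|Z'_{t_k}-Z'_s|+|Z'_s-Z_s|.
\]
The Lipschitz condition, It\^o's isometry and \eqref{mom} therefore give
\[
E|Z'_s-Z_s|^2\le C\delta^2\jb z^2+C\int_t^sE|Z'_r-Z_r|^2\,dr,\qquad t\le s\le T.
\]
By Gronwall's inequality, and \eqref{mom} on $[T,t_N]$, we get $E|Z'_{t_N}-Z_T|^2\le C\delta\jb z^2$.

For each $\eta>0$ there is $C_\eta$ such that
\[
|G(\xi)-G(\xi')|\le\eta\big(\jb\xi^{m+1}+\jb{\xi'}^{m+1}\big)+C_\eta|\xi-\xi'|\qquad(\xi,\xi'\in\R^n).
\]
This follows from the growth bound if one of the points is outside a large ball, and from uniform continuity if both are inside. Hence
\[
E|G(Z'_{t_N})-G(Z_T)|\le C(\eta+C_\eta\sqrt\delta)\jb z^{m+1}.
\]
As $\eta$ is arbitrary, this and \eqref{tele} prove \eqref{close}. From \eqref{tele} with $p=(t'\vee0,z')$ and \eqref{mom} we also get $|U(p')|\le C\jb{z'}^m$ for $-\delta<t'\le T$. The same bound is obvious for $t'>T$.

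\medskip\noindent\emph{(c) Mollification.}
Let $\rho$ be a smooth probability density with compact support in $\{e\in\R^{1+n}:|e|<1,\ e_0>0\}$, where $e_0$ is the time coordinate. For $t\ge0$ put
\[
\bar U(p)=\int U(p-\delta e)\rho(e)\,de.
\]
This function is smooth, and its derivatives of order at most three are bounded by $C\delta^{-3}\jb z^m$. Averaging the bounds \eqref{close} over $p'=p-\delta e$ gives
\begin{equation}\label{bar}
\bar U\le\Vs+\omega(\delta)\Lambda\ \text{ on }Q,\qquad\bar U(T,\cdot)\ge G-\omega(\delta)\Lambda(T,\cdot).
\end{equation}
For the second inequality, note that at $t=T$ every strategy earns $G(z)$.

Now take $p\in Q$ and $c=(a,q)\in D$ with $|q-p|<\delta$. Every point $p-\delta e$ in the integral has time coordinate less than $T$, and \emph{the same $c$} belongs to every $D(p-\delta e)$. Integrating \eqref{rec} thus gives $\bar U(p)\ge E\bar U(p+\Delta^c_h)$. By It\^o's formula,
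\[
0\ge\frac1h\int_0^hE\,L^c\bar U(p+\Delta^c_s)\,ds\ge L^c\bar U(p)-C\delta^{-3}\sqrt h\,\jb z^{m+3}.
\]
The second inequality follows from the mean value bound
\[
|L^c\bar U(p+\Delta^c_s)-L^c\bar U(p)|\le C\delta^{-3}\jb z^2\big(\jb z+|\Delta_s^c|\big)^m|\Delta_s^c|
\]
and from $E|\Delta^c_s|^j\le C_jh^{j/2}\jb z^j$ for $s\le h$. Here $\delta^{-3}\sqrt h=\delta$. Since $D$ is dense, we may let $c$ tend to $(a,p)$ for any $a\in A$. This gives $\cH\bar U\le C\delta\Lambda$ on $Q$.

Choose $\delta$ so that $C\delta\le\kappa$ and $\omega(\delta)\le\kappa$, and put $\phi_0=\bar U+\kappa\Lambda$. Then $\cH\phi_0\le\cH\bar U+\kappa\cH\Lambda\le0$. By \eqref{bar}, $\phi_0(T,\cdot)\ge G$ and $\phi_0\le\Vs+2\kappa\Lambda$. The derivatives of $\phi_0$ grow polynomially, so It\^o's formula and \eqref{mom} give, for every $\alpha\in\cA$,
\[
E_p^\alpha G(Z_T)\le E_p^\alpha\phi_0(T,Z_T)\le\phi_0(p).
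\]
Thus $V\le\phi_0$, and $\phi=\phi_0+\kappa\Lambda$ has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\phi_\kappa$ be given by Lemma \ref{key}. Letting $\kappa\to0$ shows that $V=\Vs$ and that $\phi_\kappa\to V$ locally uniformly on $Q$. In particular $V$ is continuous. It has polynomial growth, and $V(T,\cdot)=G$.

\medskip\noindent\emph{Step 1: $V$ is a supersolution.}
Let $V-\chi$ have a local minimum at $p$, with $t<T$. Subtracting $|\cdot-p|^4$ from $\chi$ makes the minimum strict and leaves $\cH\chi(p)$ unchanged. Then $\phi_\kappa-\chi$ has local minima at points $p_\kappa\to p$. By \eqref{calc}, $\cH\chi(p_\kappa)\le\cH\phi_\kappa(p_\kappa)\le0$. Hence $\cH\chi(p)\le0$.

\medskip\noindent\emph{Step 2: every subsolution $u$ satisfies $u\le V$.}
Apply the lemma with $m$ so large that also $|u|\le C\jb z^m$. Then
\[
u-\phi_\kappa\le C\jb z^m-\kappa\jb z^{m+3}\ \text{ on }Q,\qquad u-\phi_\kappa\le0\ \text{ at }t=T.
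\]
Suppose that $u>\phi_\kappa$ somewhere, and hence at a point with $t>0$. For small $\eta>0$, the function $u-\phi_\kappa-\eta/t$ then attains a positive maximum at a point $p$ with $0<t<T$. The subsolution property gives $0\le\cH\phi_\kappa(p)-\eta/t^2<0$, a contradiction. So $u\le\phi_\kappa$, and we let $\kappa\to0$.

\medskip\noindent\emph{Step 3: every supersolution $w$ satisfies $w\ge V$.}
Fix $a\in A$ and $0<s\le T$. If $-w-\chi$ has a local maximum at $p$, with $t<s$, then $\cH(-\chi)(p)\le0$, and so $L^{(a,p)}\chi(p)\ge0$. Thus $-w$ is a \emph{subsolution} for the problem with control set $\{a\}$, horizon $s$ and terminal reward $-w(s,\cdot)$. Step 2 for that problem gives
\begin{equation}\label{const}
w(r,z)\ge E^a_{r,z}w(s,Z_s),\qquad0\le r\le s.
\end{equation}
Let $\alpha$ be a step strategy with partition $t=t_0<\dots<t_N=T$. On each of the countably many events $\{\alpha_{t_k}=a\}\in\mathcal F_{t_k}$, the process $Z$ agrees on $[t_k,t_{k+1}]$ with the solution for the constant control $a$ started from $Z_{t_k}$. The Markov property of that solution and \eqref{const} give
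\[
E_p^\alpha w(t_{k+1},Z_{t_{k+1}})\le E_p^\alpha w(t_k,Z_{t_k}).
\]
Hence $w(p)\ge E_p^\alpha w(T,Z_T)\ge E_p^\alpha G(Z_T)$, and so $w\ge\Vs=V$.

\medskip\noindent\emph{Step 4: $V$ is a subsolution.}
Suppose that $V-\chi$ has a local maximum at $p$, with $t<T$, and that $\cH\chi(p)<0$. Adding a constant and $|\cdot-p|^4$ to $\chi$, we may assume that $\chi(p)=V(p)$ and that, for some $0<r<T-t$,
\[
\chi\ge V+|\cdot-p|^4\quad\text{and}\quad\cH\chi<0\qquad\text{on }O=\{q\in Q:|q-p|\le r\}.
\]
Put $w=\min(V,\chi-r^4/2)$ on $O$, and $w=V$ elsewhere. Then $w=V$ near $\{|q-p|=r\}$ and at time $T$. In particular $w$ is continuous. A test function that touches $w$ from below at a point also touches from below, at that point, either $V$ or (inside $O$) $\chi-r^4/2$. By Step 1 and \eqref{calc}, $w$ is a supersolution. But $w(p)<V(p)$, which contradicts Step 3.

\medskip
Steps 1 and 4 show that $V$ is a viscosity solution. Steps 2 and 3 show that there is no other. \qed

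\begin{Remark}
The equation does not involve the filtration, so $V^\ve$ is the same for every filtration with respect to which $\bW$ is a Wiener process. This is \cite[Remark 2.3]{AV}. Also, Steps 2 and 3 use test functions only at times $t>0$. The theorem therefore holds whether or not the viscosity inequalities are imposed at $t=0$.
\end{Remark}

\section{Properties of value functions}

We next estimate the effect of regularisation. Fix $(t,x,y)$ and put
\[
\tau=T-t,\qquad S=\sup_{\alpha\in\cA}(\Var R^0)^{1/2},\qquad\gamma_\ve=|\theta|\big(\ve^2\tau+2\ve S\sqrt\tau\big).
\]
The number $S$ does not depend on $y$ or $\ve$. By \eqref{mom}, it is bounded by a polynomial in $|x|$.

\begin{Theorem}\label{reg}
Assume (A$_V$).
\begin{itemize}
\item[i)] For every $\theta\in\R$ and $\alpha\in\cA$ we have $|v^{\ve,\alpha}-v^{0,\alpha}|\le\gamma_\ve$ at $(t,x,y)$. Hence $|v^\ve-v^0|\le\gamma_\ve$ there.
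\item[ii)] If $\theta\ge0$, then $0\le v^0-v^\ve\le\theta\ve^2(T-t)$ everywhere.
\end{itemize}
\end{Theorem}

\begin{proof}
We have $R^\ve=R^0+\ve\zeta$, where $\zeta=\tilde W_T-\tilde W_t$ has mean $0$ and variance $\tau$. So
\begin{equation}\label{cov}
v^{0,\alpha}-v^{\ve,\alpha}=\theta\big(\ve^2\tau+2\ve\operatorname{Cov}(R^0,\zeta)\big),
\end{equation}
and i) follows from the Cauchy--Schwarz inequality.

Let $\theta\ge0$. By \eqref{static} and $V=\Vs$, step strategies suffice for each $v^\ve$. Those for $v^0$ depend only on $W$, so for them the covariance in \eqref{cov} vanishes. This gives $v^\ve\ge v^0-\theta\ve^2\tau$.

Conversely, let $\alpha$ be a step strategy for $v^\ve$. Once the path of the independent process $\tilde W$ is fixed, $\alpha$ is a step strategy driven by $W$. Therefore $E(R^0|\tilde W)-\theta\Var(R^0|\tilde W)\le v^0$ almost surely. Take expectations and use
\[
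\Var R^\ve\ge E\Var(R^\ve|\tilde W)=E\Var(R^0|\tilde W).
\]
This gives $v^{\ve,\alpha}\le v^0$.
\end{proof}

Part i) is the estimate of \cite[Theorem 4.3 and Lemma 5.2]{AV}, obtained from the same Cauchy--Schwarz bound. There it is stated uniformly in $x$, whereas our $S$ may depend on $x$. For $\theta\ge0$, part ii) gives the uniform statement and removes the term of order $\ve$. For $\theta<0$ we claim only i).

\section{Optimal Strategies}

Call $\alpha$ \emph{$\kappa$-optimal} for $v^\ve$ at $(t,x,y)$ if $v^{\ve,\alpha}\ge v^\ve-\kappa$ at that point. The following is \cite[Theorem 5.3]{AV}, without the boundedness and non-degeneracy assumed there.

\begin{Corollary}
Assume (A$_V$), and let $\theta\in\R$ and $\kappa\ge0$. A strategy that is $\kappa$-optimal for $v^\ve$ at $(t,x,y)$ is $(\kappa+2\gamma_\ve)$-optimal for $v^0$ at that point. The loss tends to zero as $\kappa,\ve\to0$.
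\end{Corollary}

\begin{proof}
By Theorem \ref{reg} i),
\[
v^{0,\alpha}\ge v^{\ve,\alpha}-\gamma_\ve\ge v^\ve-\kappa-\gamma_\ve\ge v^0-\kappa-2\gamma_\ve.\qedhere
\]
\end{proof}

\section{Concluding Remarks}

The original and the regularised HJB equations are covered by the same argument. Continuity of the value function, sufficiency of step strategies and independence of the filtration come out of it as consequences. The argument depends on $\cH$ being a supremum of linear operators: this lets one inequality of the recursion survive mollification, and it reduces supersolutions to a single control.

Under additional boundedness and non-degeneracy assumptions, \cite{AV} also quotes from \cite{K80} the Sobolev solvability of the regularised equation, and deduces the sufficiency of feedback strategies. We have not reproved those statements, and nothing above uses them.

\end{document}
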